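\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\poly}{\mathrm{poly}}

\title{Local transport maps: polynomial-time MCMC from the mode for log-concave densities distorted by an unknown bounded-degree automorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an adaptive, gradient-free MCMC method for densities that become log-concave, up to a bounded factor, after an unknown nonlinear change of variables. The change of variables may be any diffeomorphism whose components lie in the span of $M$ known analytic functions, provided that these functions have controlled complex extensions in the new variables. It need not be triangular or monotone, and it is never estimated. Instead, one $M\times M$ matrix, accumulated from states of the chain, assigns a local transport map to every point. Given draws from a warm distribution, the method reaches the target at a cost, including adaptation, that is polynomial in $M$, the warmness, the inverse total variation error, and the \emph{logarithm} of the distortion. By annealing, a log-concave density composed with an unknown polynomial automorphism can be sampled in polynomial time in real arithmetic, when the automorphism and its inverse have fixed degree and a nondegenerate mode is given. We also prove a limitation of global maps. At a generic location, a fixed finite-dimensional convex family of analytic diffeomorphisms can precondition small parabolic ridges along at most one axis. For every other axis, the isotropic random walk in the reference space has a relaxation time that grows as a power of the inverse ridge width.
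\end{abstract}

\section{Introduction}

The efficiency of Markov chain Monte Carlo (MCMC) depends on the coordinates in which the target is written. When the distortion is affine, it can be learned and removed. Adaptive Metropolis \cite{HST} does so with the covariance of past states. Rounding algorithms do so provably for log-concave targets, at a cost logarithmic in the distortion \cite{LV06}. Recent work on learning linear preconditioners includes \cite{HMN,HL,LPST}.

No affine map straightens a narrow curved ridge. Parno and Marzouk \cite{PM} therefore fit a nonlinear transport map to the states of the chain and make proposals in its reference space. Their maps are linear combinations of basis functions and are lower triangular, which makes the fit a convex problem. They prove ergodicity and report large speedups. Their work raises a basic question. \emph{If some map in the span of the basis functions makes the target easy, can a chain learn to sample efficiently, with the cost of learning included?}

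Existing guarantees address other questions. Bounds for transport-based samplers take the map as given \cite{GDMG,Hu}. Algorithms for nonconvex bodies are polynomial in the Lipschitz constants of a convexifying map \cite{ABGM}, or in Euclidean Poincar\'e and volume growth constants \cite{VW}. On a thin curved ridge, such bounds grow as a power of the inverse width. For a map that is not triangular, there are two further obstacles. The likelihood fit is generally nonconvex, and fixing some of the given coordinates no longer fixes any of the unknown ones.

In this paper we answer the question affirmatively for maps with a quantitatively analytic inverse, given a warm start or a sequence of such targets in which each is warm for the next (Theorem~\ref{thm:main}). The cost is polynomial in the number of basis functions and in the logarithm of the distortion. If the map has constant Jacobian determinant and makes the target exactly log-concave, a nondegenerate mode suffices as a starting point (Theorem~\ref{thm:mode}). We know of no earlier guarantee that covers unknown nontriangular maps at logarithmic cost in their distortion.

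The method develops a closing observation of \cite{PM}, that a transport map induces a Riemannian metric. We learn a metric, and from it derive a separate transport map at each point. Theorem~\ref{thm:axis} explains why we give up the global map: a convex family of analytic maps, fixed in advance and finite-dimensional, can handle small parabolic ridges at a generic point along only one axis.

Several ingredients have precedents. Kernel adaptive Metropolis--Hastings \cite{SSLAG} uses a feature-space covariance to shape Gaussian proposals. Our metric uses the inverse of a moment matrix, as do the Bergman metric and the Christoffel function \cite{LPP}. Our move is a version of the tangent step and projection of \cite{ZHG}. Manifold lifting \cite{AGT} applies related moves to small-noise posteriors, using derivatives of a known forward model. Other Riemannian samplers appear in \cite{GC,BZ}. The acceptance rule is an instance of the auxiliary-variable constructions in \cite{St}. Counting updates by the doubling of a determinant is standard in online learning \cite{APS}, and interleaving preconditioning with annealing follows \cite{LV06}. The main new step is to show that the learned maps give large conductance on the region they have already fitted, whatever states were used to fit them.

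Section~\ref{sec:maps} defines the targets and the local maps. Section~\ref{sec:prop} turns the maps into an exact Metropolis--Hastings kernel, and Section~\ref{sec:adapt} describes the adaptation. Section~\ref{sec:conv} contains the analysis, and Section~\ref{sec:ex} gives examples.

\section{Construction of local transport maps}\label{sec:maps}

\subsection{Targets with a hidden transport map}

A \emph{dictionary} is a known real analytic map $\Psi:\R^n\to\R^M$ whose components include $1,\theta_1,\dots,\theta_n$. A density is isotropic if it has mean zero and identity covariance. We use Euclidean norms for vectors and operator norms for matrices and higher derivatives.

\begin{definition}[Admissible target]\label{def:adm}
Let $k,\kappa\ge1$. A density $\pi$ is \emph{$(k,\kappa)$-admissible} if there is a diffeomorphism $T=A\Psi$ of $\R^n$, with inverse $S$ and pushforward density $\nu=T_\sharp\pi$, such that:
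\begin{enumerate}
\item $\kappa^{-1}\nu_0\le\nu\le\kappa\nu_0$ for some isotropic log-concave density $\nu_0$;
\item $\|A\|\le e^k$, and $\|\nabla T(S(r))\|\le e^{k(1+|r|)}$ whenever $\nu(r)>0$;
\item whenever $\nu(r)>0$, the map $\Psi\circ S$ extends holomorphically to the complex ball of radius $1/k$ about $r$, and has norm at most $e^{k(1+|r|)}$ there.
\end{enumerate}
\end{definition}

The algorithm knows $k$ and $\kappa$, but not $T$ or $\nu_0$. The parameter $k$ bounds the logarithm of the distortion and the inverse radius of analyticity. It allows ridges of width $e^{-k}$. The density $\nu_0$ need not be smooth and may be uniform on a convex body.

Our cost counts evaluations of unnormalized densities and operations in exact real arithmetic, including elementary functions and Gaussian and uniform draws. We assume that $\nabla\Psi$, and the order-$p$ Taylor expansion of $\Psi$ along a polynomial curve, can be computed in $\poly(M,p)$ operations. This holds for total-degree polynomials, exponentials of linear functions, and Gaussian radial basis functions.

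\subsection{Constructing maps from a moment matrix}

Let $\Sigma$ be a positive definite $M\times M$ matrix. Later it will be a regularized sum of terms $\Psi(\theta)\Psi(\theta)^\top$ over selected states. Define a metric and its Cholesky factorization by
\[
g(\theta)=\nabla\Psi(\theta)^\top\Sigma^{-1}\nabla\Psi(\theta)=Q_\theta^\top Q_\theta .
\]
The \emph{local transport map} at $\theta$ is
\begin{equation}\label{eq:local}
T_\theta(\theta')=Q_\theta^{-\top}\nabla\Psi(\theta)^\top\Sigma^{-1}\bigl(\Psi(\theta')-\Psi(\theta)\bigr).
\end{equation}
Its components lie in the span of the dictionary, $T_\theta(\theta)=0$, and $\nabla T_\theta(\theta)=Q_\theta$. The \emph{fitted region} is
\[
E=\{\theta:\Psi(\theta)^\top\Sigma^{-1}\Psi(\theta)\le1\}.
\]

For the analysis we use the hidden coordinates $r=T(\theta)$ and put $G=\Sigma^{-1/2}\Psi\circ S$. The fitted region becomes $\{|G|\le1\}$ and the metric becomes $\nabla G^\top\nabla G$. Since $r=A\Sigma^{1/2}G(r)$,
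\begin{equation}\label{eq:lower}
|\nabla G(r)u|\ge |u|/\|A\Sigma^{1/2}\|\qquad(r,u\in\R^n).
\end{equation}
Thus a short step in the learned metric is a short step in the hidden coordinates. For the converse, condition 3 makes $G$ locally close to a polynomial of moderate degree, and such a polynomial cannot be steep on much of the set where it is bounded.

\section{Proposals from local maps}\label{sec:prop}

We would like to draw $z\sim N(0,\sigma^2I)$ and solve $T_\theta(\theta')=z$. A linear approximation of the solution would leave a thin ridge, so we use a high-order one. The equation $T_\theta(\theta(t))=tz$ has a unique formal solution $\theta(t)=\theta+\sum_{i\ge1}a_it^i$. Matching the coefficients of $t^i$ gives a linear system for $a_i$ with matrix $Q_\theta$. For a truncation order $p$, put
\[
\theta^*=\theta+a_1+\dots+a_p,\qquad D=\nabla T_\theta(\theta^*).
\]

A small random perturbation lets us correct exactly for the truncation. Let $\varphi_\sigma$ be the density of $N(0,\sigma^2I)$, fix $\omega>0$, and define
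\begin{equation}\label{eq:qb}
q(z,\theta'\mid\theta)=\varphi_\sigma(z)\,|\det D|\,\varphi_\omega\bigl(D(\theta'-\theta^*)\bigr),
\qquad
b(z\mid\theta,\theta')=\varphi_\omega\bigl(z-T_\theta(\theta')\bigr).
\end{equation}
One step of the kernel $P$ stays at $\theta$ with probability $1/2$. Otherwise it draws $(z,\theta')$ from $q(\cdot\mid\theta)$, staying at $\theta$ if $D$ is singular. It then draws $z'$ from $b(\cdot\mid\theta',\theta)$ and accepts $\theta'$ with probability
\begin{equation}\label{eq:acc}
\min\left\{1,\frac{\pi(\theta')\,q(z',\theta\mid\theta')\,b(z\mid\theta,\theta')}{\pi(\theta)\,q(z,\theta'\mid\theta)\,b(z'\mid\theta',\theta)}\right\}.
\end{equation}
The minimum of the numerator and denominator is symmetric under $(\theta,z)\leftrightarrow(\theta',z')$. Hence $P$ is reversible with respect to $\pi$ for all $\Sigma,\sigma,\omega,p$. A step takes one new density evaluation and $\poly(M,p)$ operations. It uses no derivatives of $\pi$.

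\section{Adaptive local map MCMC}\label{sec:adapt}

We change $\Sigma$ only when the chain leaves the fitted region. To allow annealing, the algorithm takes a sequence of targets $\pi_1,\dots,\pi_L=\pi$ and a distribution $\pi_0$ from which independent draws are available. The case $L=1$ is an ordinary warm start.

\begin{algorithm}\label{alg}
The parameters are $k,\sigma,\omega,p$, a run length $m$, and a number of runs $N$.
\begin{enumerate}
\item Set $\Sigma_j=e^{-2k}I$ for $j=1,\dots,L$.
\item Perform $N$ runs in succession. Each run draws $\theta\sim\pi_0$ and then, for $j=1,\dots,L$, takes $m$ steps of the kernel defined by $\pi_j$ and $\Sigma_j$.
\item At the start of stage $j$ and after each of its steps, test whether $\Psi(\theta)^\top\Sigma_j^{-1}\Psi(\theta)>1$. If so, add $\Psi(\theta)\Psi(\theta)^\top$ to $\Sigma_j$ and stop the current run.
\item Return the last state of a run chosen uniformly at random.
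\end{enumerate}
\end{algorithm}

The matrices are fixed during each run, so every run uses exact Metropolis--Hastings kernels. Every stopped run at least doubles the determinant of one matrix, so few runs can be stopped.

\section{Convergence analysis}\label{sec:conv}

We first state the limitation of global maps and then analyze Algorithm~\ref{alg}. The longer proofs are in the appendices.

\subsection{The need for local maps}

Let $n\ge2$, and let $u$ be a standard Gaussian vector conditioned on $|u|\le1$. For a unit vector $e$, write $u^\perp=u-(u\cdot e)e$. The \emph{parabolic ridge} with vertex $x$, axis $e$, size $\eta$, and relative width $\tau$ is the law of
\begin{equation}\label{eq:ridge}
x+\eta\bigl(u^\perp+(|u^\perp|^2+\tau\,u\cdot e)\,e\bigr).
\end{equation}
A quadratic map undoes this distortion, whatever the axis.

\begin{theorem}[A convex family handles at most one axis]\label{thm:axis}
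Let $\mathcal T$ be a nonempty convex set of injective real analytic maps, with invertible Jacobians, from a connected open set $\Omega\subset\R^n$ to $\R^n$. Suppose that $\mathcal T$ spans a finite-dimensional space. For every $x$ in a dense $G_\delta$ subset of $\Omega$, and every unit vector $e$ except possibly one pair $\pm e_x$, there are $C,\eta_0>0$ with the following property. If $\pi$ is the ridge \eqref{eq:ridge} with $\eta,\tau\le\eta_0$, then for every $T\in\mathcal T$:
\begin{enumerate}
\item the density $\tilde\pi=(\varphi_1\circ T)|\det\nabla T|$ satisfies $D_{\mathrm{KL}}(\pi\|\tilde\pi)\ge\log(1/\tau)-C$;
\item random-walk Metropolis for $T_\sharp\pi$, with any radial and radially nonincreasing increment density, has spectral gap at most $C\tau^{2/n}$.
\end{enumerate}
\end{theorem}

A translation and scalar rescaling already achieve divergence $\log(1/\tau)+O(1)$. The exception is necessary, since monotone triangular quadratic maps handle the last coordinate axis. The theorem concerns families fixed before the target. It does not cover constraints imposed only at the samples, or composition with a separately learned linear map. Its proof is in Appendix~\ref{app:axis}.

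\subsection{Complexity of the adaptive algorithm}

For the next four lemmas, fix a $(k,\kappa)$-admissible target, a number $s\in(0,1/4)$, and a matrix satisfying
\begin{equation}\label{eq:Sigma}
\Sigma\succeq e^{-2k}I,\qquad \|A\Sigma^{1/2}\|\le K_0,
\end{equation}
where $K_0\ge1$. We regard $P$ and $E$ as objects in the hidden coordinates. Here $\poly$ denotes a universal polynomial in $M,k,\kappa,K_0,1/s$. All numerical choices depend only on these quantities and on $n<M$. The letters $c,C$ denote absolute constants. The proofs are in Appendix~\ref{app:lemmas}.

The first lemma extracts what the chain needs from log-concavity. Write $\cC_t$ for the set $\cC+\{|u|\le t\}$.

\begin{lemma}[A core of the target]\label{lem:core}
There are a set $\cC$ and positive numbers $\delta\le1/(8k)$, $a\le1$, and $R$, with $1/\delta,1/a,R\le\poly$, such that:
\begin{enumerate}
\item $\cC_{2\delta}\subset\{|r|\le R,\ \nu(r)>0\}$, and $(4\kappa^2)^{-1}\le\nu(y)/\nu(x)\le4\kappa^2$ whenever $x\in\cC_\delta$ and $|y-x|\le\delta$;
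\item if $s\le\nu(\cA)\le1-s$, there are $|h|\le\delta$ and $X\subset\cA$ with $\nu(X)\ge a$ such that every $x\in X$ satisfies $x+h\notin\cA$ and $[x,x+h]\subset\cC_\delta$.
\end{enumerate}
\end{lemma}

Call $x\in\cC_\delta$ \emph{$K$-regular} if $G$ is holomorphic on the complex ball of radius $1/K$ about $x$, with $\|\nabla G\|,\|\nabla^2G\|\le K$ there.

\begin{lemma}[Overlap at regular points]\label{lem:overlap}
Let $K\ge\max\{100n,K_0,1/\delta\}$ and $\sigma=K^{-7}$. There are $\omega$ and $p$, with $\log(1/\omega),p\le\poly+C\log K$, such that any $K$-regular points with $|x-x'|\le\sigma/K^2$ satisfy
\[
P(x,\cA^c)+P(x',\cA)\ge c\kappa^{-2}\qquad\text{for every measurable }\cA.
\]
\end{lemma}

Let $\cF(\cA)=\int_{\cA}P(x,\cA^c)\,\nu(dx)$. The next lemma is the central estimate. It does not require $\Sigma$ to approximate any moment matrix of the target.

\begin{lemma}[Conductance of the fitted region]\label{lem:cond}
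There are $\sigma,\omega,p$ and $\Phi>0$, with $1/\sigma,\log(1/\omega),p,1/\Phi\le\poly$, such that $\cF(\cA)\ge\Phi$ whenever $\cA\subset E$ and $s\le\nu(\cA)\le1-s$.
\end{lemma}

For a subprobability measure $\mu$, let $\Delta(\mu,\nu)=\sup_{\cA}\{\mu(\cA)-\nu(\cA)\}$.

\begin{lemma}[The chain mixes or exits]\label{lem:mix}
Use the parameters of Lemma~\ref{lem:cond}. Start from a subprobability measure $\mu\le W\nu$, and kill the chain whenever it is outside $E$. Its law $\mu_m$ after $m$ steps satisfies
\[
\Delta(\mu_m,\nu)\le(W+2)s+\Phi^{-1}\sqrt{W/m}.
\]
\end{lemma}

These lemmas give the main result.

\begin{theorem}[Complexity of Algorithm~\ref{alg}]\label{thm:main}
Let $\pi_1,\dots,\pi_L$ be $(k,\kappa)$-admissible for the same dictionary, possibly through different maps. Suppose that $\pi_{j-1}\le W\pi_j$ for $1\le j\le L$. For every $\varepsilon\in(0,1)$, there are parameters depending only on $n,M,k,\kappa,L,W,\varepsilon$ for which the output of Algorithm~\ref{alg} is within $\varepsilon$ of $\pi_L$ in total variation. The number of draws from $\pi_0$, density evaluations, and arithmetic operations is at most $\poly(M,k,\kappa,L,W,1/\varepsilon)$.
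\end{theorem}

\begin{proof}
Let $T_j=A_j\Psi$ be a hidden map for $\pi_j$. Fix $R_0\ge1$, to be chosen below, and call a state at stage $j$ \emph{distant} if $|T_j(\theta)|>R_0$.

Suppose that no distant state has occurred and that $\Sigma_j$ has been updated $v$ times. Each update multiplies its determinant by $1+\Psi^\top\Sigma_j^{-1}\Psi>2$ and has $|\Psi|\le e^{k(1+R_0)}$. Therefore
\[
2^v\le\bigl(1+v\,e^{2k(2+R_0)}\bigr)^M,
\]
which gives $v\le v_0:=CM^2kR_0$. Moreover, $\|A_j\Sigma_jA_j^\top\|\le1+v_0R_0^2=:K_0^2$, so \eqref{eq:Sigma} holds. Choose $s$, and then $m$, so that the bound in Lemma~\ref{lem:mix} is at most $\varepsilon/(3L)$. Put $N=\lceil3Lv_0/\varepsilon\rceil$.

Conditionally on the previous runs, the kernels are fixed and preserve their targets. Thus every state at stage $j$ has a subprobability law bounded by $W^L\pi_j$. By the tail bound (F1) in Appendix~\ref{app:lemmas}, the probability that a distant state ever occurs is at most
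\[
NL(m+1)\,\kappa W^Le^{1-R_0/\sqrt n}.
\]
Since $N$ and $m$ are polynomial in $R_0$ and the parameters of the theorem, a polynomially large $R_0$ makes this at most $\varepsilon/3$.

Now condition on previous runs that contain no distant state. Let $\mu^j$ be the subprobability law of the next run on completing stage $j$, with $\mu^0=\pi_0$. Split $\mu^{j-1}$ into $\mu^{j-1}\wedge\pi_{j-1}\le W\pi_j$ and a remainder of mass $\Delta(\mu^{j-1},\pi_{j-1})$. Lemma~\ref{lem:mix} gives
\[
\Delta(\mu^j,\pi_j)\le\Delta(\mu^{j-1},\pi_{j-1})+\varepsilon/(3L),
\]
so $\Delta(\mu^L,\pi_L)\le\varepsilon/3$. If no distant state occurs, the fraction of stopped runs is at most $Lv_0/N\le\varepsilon/3$. Adding the three errors shows that the output lies in any set $\cA$ with probability at most $\pi_L(\cA)+\varepsilon$. The algorithm takes at most $NLm$ steps, each of polynomial cost.
\end{proof}

\subsection{Starting from the mode}

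When $\det\nabla T$ is constant, the same hidden map serves for every power of the target. This supplies a sequence for Theorem~\ref{thm:main}. Call a mode $\theta_0$ of $\pi$ \emph{$k$-nondegenerate} if $V=\log\pi(\theta_0)-\log\pi$ satisfies
\begin{equation}\label{eq:mode}
e^{-k}|\theta-\theta_0|^2\le V(\theta)\le e^k|\theta-\theta_0|\qquad\text{whenever }|\theta-\theta_0|\le e^{-k}.
\end{equation}

\begin{theorem}[Sampling from the mode]\label{thm:mode}
Let $\pi$ be $(k,1)$-admissible through a map with constant Jacobian determinant. Given a $k$-nondegenerate mode and evaluations of the unnormalized density, one can sample within $\varepsilon$ of $\pi$ in total variation at cost $\poly(M,k,1/\varepsilon)$.
\end{theorem}

The sequence starts from the uniform distribution on a small ball. It enlarges the ball at a very low temperature and then raises the temperature to one. Appendix~\ref{app:mode} gives the details.

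\section{Examples}\label{sec:ex}

\subsection{Polynomial automorphisms}

A polynomial automorphism is a polynomial bijection of $\R^n$ with a polynomial inverse.

\begin{corollary}\label{cor}
Suppose that an unknown polynomial automorphism $T$ pushes $\pi$ forward to an isotropic log-concave density. Let $T$ and $T^{-1}$ have degrees at most $d_1$ and $d_2$, and coefficients bounded by $\Lambda\ge3$. Given these bounds and a $(\log\Lambda)$-nondegenerate mode, one can sample within $\varepsilon$ of $\pi$ in total variation at cost
\[
\poly\left(\tbinom{n+d_1}{d_1},\,d_2,\,\log\Lambda,\,1/\varepsilon\right).
\]
\end{corollary}

\begin{proof}
Let $\Psi$ consist of the monomials of degree at most $d_1$. For complex arguments, $|\Psi(\theta)|\le(1+|\theta|)^{d_1}$ and $|S(r)|\le\sqrt n\,\Lambda(1+\sqrt n|r|)^{d_2}$. These bounds and Cauchy's estimate for $\nabla\Psi$ verify Definition~\ref{def:adm} with $k=Cd_1d_2\log(n\Lambda)$. The polynomials $\det\nabla T$ and $(\det\nabla S)\circ T$ have product one, so both are constant. Apply Theorem~\ref{thm:mode}.
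\end{proof}

For example, compose $l$ additive coupling layers of degree $d$, with arbitrary invertible linear maps between them. Then $d_1,d_2\le d^l$. For fixed $d$ and $l$, the cost is polynomial in the dimension, although none of the layers is known.

\subsection{Parabolic ridges}

The ridge \eqref{eq:ridge} satisfies Corollary~\ref{cor} with $d_1=d_2=2$ and mode $x$. For fixed $n,x,\eta$, we have $\log\Lambda=O(\log(1/\tau))$ as $\tau\to0$. At fixed accuracy, sampling from the mode therefore costs a power of $\log(1/\tau)$ for every axis. The chains in Theorem~\ref{thm:axis} have relaxation time at least of order $\tau^{-2/n}$, even with the best map in their family.

\section{Conclusions}

A chain can benefit from a good transport map without finding it. If an admissible map lies in the span of the dictionary, one moment matrix per target provides local maps that suffice for polynomial-time sampling from a warm start. No variable ordering or nonconvex fit is involved.

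Several limitations remain. The polynomial bounds have large exponents, depend on $1/\varepsilon$ rather than $\log(1/\varepsilon)$, and count exact real operations. We do not prove a polynomial bound from an arbitrary starting point, nor show how to find the mode. When the Jacobian determinant varies, Theorem~\ref{thm:main} applies but the annealing sequence must be supplied. Finally, condition 3 of Definition~\ref{def:adm} can require exponentially large $k$ for a map whose inverse has exponential degree.

\appendix

\section{Proofs of the lemmas}\label{app:lemmas}

We use the following standard facts about a log-concave density $e^{-U}$ on $\R^n$. See \cite[Section~5]{LV07} for (F1) and (F2), and \cite{LS} for (F4).
\begin{itemize}
\item[(F1)] If it is isotropic, the set $\{|r|>t\sqrt n\}$ has probability at most $e^{1-t}$.
\item[(F2)] If it is isotropic, then $\inf U\le Cn$, and $U\le\inf U+Cn$ on $\{|r|\le1/9\}$.
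\item[(F3)] $\E U\le\inf U+n$. (By convexity and rescaling, $\beta^n\int e^{-\beta(U-\inf U)}$ is nondecreasing in $\beta$. Differentiate at $\beta=1$.)
\item[(F4)] If its support has diameter at most $D$ and is partitioned into $S_1,S_2,S_3$, then $\Pr(S_3)\ge D^{-1}\operatorname{dist}(S_1,S_2)\min\{\Pr(S_1),\Pr(S_2)\}$.
\end{itemize}
We also use three inequalities for a polynomial $f$ of degree at most $d$. They extend to vector-valued polynomials by taking real linear functionals.
\begin{itemize}
\item[(P1)] (Markov \cite{BE}.) On $[-1,1]$, $\sup|f'|\le d^2\sup|f|$.
\item[(P2)] (Remez \cite{BE}.) If $|f|\le1$ on an interval outside a set of relative length $1/(2d^2)$, then $|f|\le e^2$ on the interval.
\item[(P3)] (Brudnyi--Ganzburg \cite{BG}.) If $|f|\le1$ on half the volume of a ball in $\R^n$, then $|f|\le(8n)^d$ on the ball.
\end{itemize}

\subsection{The core}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
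Write $\nu_0=e^{-U}$ and put $\eta=s/(4\kappa)$ and $H=R=Cn/\eta$. By (F1)--(F3), the convex set $\mathcal D=\{U\le\inf U+H,\ |r|\le R\}$ contains $\{|r|\le1/9\}$ and has $\nu_0(\mathcal D)\ge1-\eta$. Let $\lambda=\eta/(n+H)$ and $\cC=(1-\lambda)\mathcal D$. Since $U((1-\lambda)r)\le U(r)+\lambda H$,
\[
\nu_0(\cC)\ge(1-\lambda)^ne^{-\lambda H}\nu_0(\mathcal D)\ge1-2\eta.
\]
Hence $\nu(\cC^c)\le s/2$. The ball of radius $\lambda/9$ about any $x\in\cC$ lies in $\mathcal D$. On this ball, convexity gives $|U(y)-U(x)|\le9H|y-x|/\lambda$. With $\delta=\min\{\lambda/(30H),1/(8k)\}$, we get $\frac12\le\nu_0(y)/\nu_0(x)\le2$ for $|y-x|\le2\delta$. This proves part 1.

For part 2, let $\mu$ be $\nu_0$ conditioned on $\cC$. Both $\mu(\cA)$ and $\mu(\cA^c)$ are at least $s'=s/(2\kappa)$. Let $h$ be uniform in the ball of radius $\delta$. The function $\alpha(x)=\Pr(x+h\in\cA)$ is $(n/\delta)$-Lipschitz. Partition $\cC$ into $S_1=\{\alpha\ge2/3\}$, $S_2=\{\alpha\le1/3\}$, and the remainder $S_3$. Within $\cC$, on each of $S_3$, $\cA\setminus S_1$, and $\cA^c\setminus S_2$, exactly one of $x$ and $x+h$ lies in $\cA$ with probability at least $1/3$.

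If $\mu(S_1)$ or $\mu(S_2)$ is below $s'/2$, one of the last two sets has measure at least $s'/2$. Otherwise (F4) gives $\mu(S_3)\ge\delta s'/(12nR)$. Thus some fixed $h$ satisfies
\[
\mu\{x:1_{\cA}(x)\ne1_{\cA}(x+h)\}\ge\delta s'/(36nR).
\]
If at least half of this mass has $x\in\cA$, take those points as $X$. Otherwise take the endpoints $x+h$ of the remaining segments and replace $h$ by $-h$. By part 1, both cases give $\nu(X)\ge a:=c\delta s/(\kappa^4nR)$.
\end{proof}

\subsection{Overlap}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
\emph{Step 1: the local maps in hidden coordinates.}
For real $y$, equation \eqref{eq:local} gives
\[
Z_y:=T_{S(y)}\circ S=O_y^\top(G-G(y)),
\]
where the columns of $O_y$ are an orthonormal basis of the range of $\nabla G(y)$. Thus $\nabla Z_y(y)$ and $\nabla G(y)$ have the same singular values. They are at least $1/K$ by \eqref{eq:lower}. Let $v(y)$ be their product.

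Let $x$ be $K$-regular, and let $\mathcal B$ be the complex ball of radius $K^{-3}$ about $x$. For real $y$ with $|y-x|\le K^{-3}/2$ and for $w\in\mathcal B$,
\[
\|\nabla Z_y(y)^{-1}\nabla Z_y(w)-I\|\le2/K\le1/(50n).
\]
By the contraction principle, $Z_y$ is injective on $\mathcal B$ and its image contains the complex ball $\{|z|<K^{-4}/4\}$. Also $|\nabla G(y)u|/|\nabla G(x)u|$ lies within $1/K$ of one for $u\ne0$. Hence both $v(y)$ and $|\det\nabla Z_y(w)|$ lie between $v(x)/2$ and $2v(x)$.

Put $\ell_x(y)=|\nabla G(x)(y-x)|$ and define the Gaussian density
\[
\gamma_x(y)=v(x)(2\pi\sigma^2)^{-n/2}e^{-\ell_x(y)^2/(2\sigma^2)}.
\]
Fix $y$ with $\ell_x(y)\le4\sqrt n\,\sigma$. Then $|y-x|\le K^2\sigma=K^{-5}$, and
\begin{equation}\label{eq:zsize}
|Z_x(y)|,\ |Z_y(x)|\le|G(y)-G(x)|\le\ell_x(y)+\sigma K^{-2}.
\end{equation}

\emph{Step 2: the truncation.}
Let $\theta=S(x)$, $\theta'=S(y)$, and $z_1=T_\theta(\theta')$. The local inverse $\iota=S\circ Z_x^{-1}$ of $T_\theta$ is holomorphic on $\{|z|<K^{-4}/4\}$. It is bounded there by $e^{k(1+R)}$, because the dictionary contains the coordinates. On the real ball of half that radius, $\nabla\iota$, $\nabla^2\iota$, and $(\nabla\iota)^{-1}=\nabla Z_x\nabla T$ have norms at most $H:=CK^8e^{k(1+R)}$. Choose $\omega=c/(n^2H^2)$ and $p=\lceil C\log(H/\omega)\rceil$.

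Suppose that $|z-z_1|\le2\sqrt n\,\omega$. Then $|z|\le K^{-4}/16$. The series of Section~\ref{sec:prop} is the Taylor series of $\iota(tz)$, so $|\theta^*-\iota(z)|\le H4^{-p}$. By the inverse function theorem, $\theta^*=\iota(z^*)$ with $|z^*-z|\le\omega^2$. Therefore $D=\nabla\iota(z^*)^{-1}$, and Taylor's formula gives
\[
|D(\theta'-\theta^*)-(z_1-z)|\le CnH^2\omega^2\le\frac{\omega}{10\sqrt n},
\qquad |\det D|\ge\tfrac12|\det\nabla T_\theta(\theta')|.
\]
By \eqref{eq:zsize}, also $|z|^2\le\ell_x(y)^2+\sigma^2$. Substituting into \eqref{eq:qb}, we obtain
\[
\frac{q(z,\theta'\mid\theta)}{b(z\mid\theta,\theta')}\ge c\,\gamma_x(y)\,|\det\nabla T(\theta')|.
\]
The same argument applied to $Z_y$ shows that, whenever $|z'-T_{\theta'}(\theta)|\le2\sqrt n\,\omega$,
\[
\frac{q(z',\theta\mid\theta')}{b(z'\mid\theta',\theta)}\ge c\,\gamma_x(y)\,|\det\nabla T(\theta)|.
\]

\emph{Step 3: the transition density.}
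By \eqref{eq:acc}, accepted moves from $\theta$ have density
\[
\frac12\,\E\min\left\{\frac{q(z,\theta'\mid\theta)}{b(z\mid\theta,\theta')},\ \frac{\pi(\theta')}{\pi(\theta)}\,\frac{q(z',\theta\mid\theta')}{b(z'\mid\theta',\theta)}\right\},
\]
where $z\sim b(\cdot\mid\theta,\theta')$ and $z'\sim b(\cdot\mid\theta',\theta)$ are independent. Both conditions of Step 2 hold with probability at least $1/2$. Using $\pi=(\nu\circ T)|\det\nabla T|$ and Lemma~\ref{lem:core}, we conclude that
\begin{equation}\label{eq:minor}
P(x,dy)\ge c\kappa^{-2}\gamma_x(y)\,dy\qquad\text{on }\{\ell_x\le4\sqrt n\,\sigma\}.
\end{equation}
The set $\{\ell_x\le2\sqrt n\,\sigma\}$ has $\gamma_x$-mass at least $3/4$. On it, $\ell_{x'}\le\ell_x+2\sigma/K$, and hence $\gamma_{x'}\ge c\gamma_x$. Applying \eqref{eq:minor} at $x$ and at $x'$ shows that the two transition laws dominate a common measure of mass $c\kappa^{-2}$.
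\end{proof}

\subsection{Conductance}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
For $y\in\cC_{2\delta}$, Definition~\ref{def:adm} and \eqref{eq:Sigma} give $|G|\le e^{k(2+R)}$ on the complex ball of radius $1/k$ about $y$. Let $G_y$ be the Taylor polynomial of $G$ at $y$ of degree $d=\lceil2k(2+R)\rceil+2$. Since $4\delta\le1/(2k)$, Cauchy's estimates give
\begin{equation}\label{eq:taylor}
|G-G_y|\le1/4\quad\text{on the complex ball of radius $4\delta$ about $y$.}
\end{equation}

\emph{Step 1: few points lie near a steep rise.}
For $|v|\le\delta$, $l\ge1$, and $0<\tau\le1$, let
\[
Y(v,l,\tau)=\Bigl\{y\in\cC_\delta:\ |G(y)|\le l,\ \max_{|t|\le\tau}|G(y+tv)|\ge l+1\Bigr\}.
\]
Fix $y\in\cC_{2\delta}$. If $t\in[-1,1]$ and $y+tv\in Y$, then by \eqref{eq:taylor} the polynomial $|G_y(y+t'v)|^2-(l+\frac12)^2$ changes sign at some $t'$ with $|t'-t|\le\tau$. Its degree is at most $2d$, so the set of such $t$ has length at most $4d\tau$. Lemma~\ref{lem:core} now gives
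\begin{equation}\label{eq:Y}
\nu(Y)=\frac12\int_{-1}^1\!\int1_Y(y+tv)\,\nu(y+tv)\,dy\,dt\le8\kappa^2d\tau.
\end{equation}

\emph{Step 2: selecting segments.}
Take $h$ and $X\subset\cA\subset E$ from Lemma~\ref{lem:core}. For $x\in X$, let $t(x)$ be the largest $t\le1$ such that $|G|\le2$ on $[x,x+th]$. Put
\[
\tau_1=\frac{a}{32\kappa^2d},\qquad \tau_2=\frac{a\tau_1}{512\kappa^4d^3}.
\]
By \eqref{eq:Y}, $t(x)\ge\tau_1$ outside a set of measure $a/4$.

Let $\xi$ be uniform in the unit ball. Let $\mathcal I$ consist of the points that lie in $Y(\delta\xi,2,\tau_2)$ with probability greater than $1/2$. By \eqref{eq:Y}, $\nu(\mathcal I)\le16\kappa^2d\tau_2$, and so
\[
\int_X\bigl|\{t\in[0,1]:x+th\in\mathcal I\}\bigr|\,\nu(dx)\le64\kappa^4d\tau_2.
\]
The integrand exceeds $\tau_1/(2d^2)$ only on a set of measure at most $a/4$. Thus there is $X'\subset X$ with $\nu(X')\ge a/2$ such that, for $x\in X'$, the set $\mathcal I$ occupies at most a fraction $1/(2d^2)$ of the nondegenerate segment $[x,x+t(x)h]$.

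\emph{Step 3: every point of a selected segment is regular.}
First let $y$ be a point of such a segment outside $\mathcal I$. For at least half of all $\xi$, the polynomial $t\mapsto G_y(y+t\tau_2\delta\xi)$ is bounded by $4$ on $[-1,1]$. By (P1), its coefficient of $t^i$ then has norm at most $4d^{2i}$. This coefficient is a homogeneous polynomial of degree $i$ in $\xi$. By (P3), it is bounded by $4(8nd^2)^i$ on the real unit ball. By polarization, passing to the complex unit ball costs a factor of at most $(\sqrt2e)^i\le4^i$. Summing over $i$ and using \eqref{eq:taylor}, we get
\[
|G(y+w)|\le9\qquad\text{for complex }|w|\le\rho:=\frac{\tau_2\delta}{64nd^2}.
\]
Now fix such a $w$. The polynomial $t\mapsto G_x(x+th+w)$ is bounded by $10$ on $[0,t(x)]$ outside a set of relative length $1/(2d^2)$. By (P2) and \eqref{eq:taylor}, $|G(x+th+w)|\le100$ for all $t\in[0,t(x)]$. Cauchy's estimates show that the entire segment is $K$-regular, with
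\[
K=\max\{C\rho^{-2},100n,K_0\}\le\poly.
\]
Choose $\sigma,\omega,p$ from Lemma~\ref{lem:overlap} for this $K$.

\emph{Step 4: crossing the boundary.}
Let $J=\lceil K^2/\sigma\rceil$ and $y_i=x+ih/J$, where $x\in X'$. The last $y_i$ on the regular segment is outside $\cA$. Indeed, if $t(x)=1$, it is $x+h$. Otherwise $|G(x+t(x)h)|=2$, so $|G(y_i)|\ge2-\sigma/K>1$ and $y_i\notin E$. Since $y_0\in\cA$, two consecutive regular points lie on opposite sides of $\cA$. Lemma~\ref{lem:overlap} gives
\[
\sum_{i=0}^J\bigl[1_{\cA}(y_i)P(y_i,\cA^c)+1_{\cA^c}(y_i)P(y_i,\cA)\bigr]\ge c\kappa^{-2}.
\]
Integrate over $x\in X'$. By Lemma~\ref{lem:core} and reversibility, each summand contributes at most $8\kappa^2\cF(\cA)$. Hence $\cF(\cA)\ge\Phi:=ca/(\kappa^4J)$.
\end{proof}

\subsection{Mixing or exit}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
The densities of the killed chain with respect to $\nu$ are $f_0=1_E\,d\mu/d\nu$ and $f_{t+1}=1_EPf_t$. They satisfy $0\le f_t\le W$ and $\int f_t\,d\nu\le1$. Let $\mathcal E(f)=\langle f,(I-P)f\rangle_\nu$. Since $P$ is lazy and reversible, $\|f_{t+1}\|_2^2\le\|f_t\|_2^2-\mathcal E(f_t)$. Thus some $t<m$ has $\mathcal E(f_t)\le W/m$.

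For $l\ge1+2s$, the set $\{f_t>l\}$ lies in $E$ and has measure at most $1-s$. Lemma~\ref{lem:cond} therefore gives $\nu(f_t>l)\le s+\cF(\{f_t>l\})/\Phi$. Moreover,
\[
\int_0^\infty\cF(\{f_t>l\})\,dl=\frac12\iint|f_t(x)-f_t(y)|\,P(x,dy)\,\nu(dx)\le\sqrt{\mathcal E(f_t)}.
\]
It follows that
\[
\int(f_t-1)_+\,d\nu=\int_1^\infty\nu(f_t>l)\,dl\le2s+Ws+\Phi^{-1}\sqrt{W/m}.
\]
The left side is nonincreasing in $t$ by Jensen's inequality, and equals $\Delta(\mu_m,\nu)$ at $t=m$.
\end{proof}

\section{Annealing from the mode}\label{app:mode}

\begin{proof}[Proof of Theorem~\ref{thm:mode}]
Here $\poly$ denotes a universal polynomial in $n$ and $k$. Since $\det\nabla T$ is constant, $U=V\circ S$ is convex, with minimum $0$ at $r_0=T(\theta_0)$. If $U(r)\le1$, then (F2) and convexity give $\nu\ge e^{-Cn}$ on the ball of radius $1/18$ about $r/2$. By (F1), this forces $|r|\le R_1:=\poly$. Consequently
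\begin{equation}\label{eq:growth}
|r_0|\le R_1,\qquad U(r)\ge|r-r_0|/(2R_1)-1.
\end{equation}

Let $f(r)=|S(r)-\theta_0|^2$. Its Hessian at $r_0$ is $2\nabla S^\top\nabla S\succeq e^{-\poly}I$. Its third derivatives are at most $e^{\poly}$ within distance $1/(2k)$ of $r_0$. Hence $f$ is convex on a ball of radius $e^{-\poly}$ about $r_0$. Let $B_t$ be the closed ball of radius $t$ about $\theta_0$. By the bound on $\nabla T$, we can choose $t_1=e^{-\poly}\le e^{-k}$ so that $T(B_{t_1})$ lies in the ball where $f$ is convex. Then $T(B_t)=\{f\le t^2\}$ is convex for $t\le t_1$.

Put $\beta_0=2ne^k/t_1^2$ and $t_0=1/(\beta_0e^k)$. Let $\pi_0$ be uniform on $B_{t_0}$, and continue in two phases.
\begin{enumerate}
\item Use densities proportional to $e^{-\beta_0V}1_{B_t}$. Increase $t$ from $t_0$ to $t_1$ by factors of $1+1/(2n)$.
\item Use densities proportional to $e^{-\beta V}$. Decrease $\beta$ from $\beta_0$ to $1$ by factors of $1+1/n$.
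\end{enumerate}
Shorten the last step of each phase if necessary. The sequence has length $L\le\poly$, and each $\nu_j=T_\sharp\pi_j$ is log-concave.

\emph{Warmness.} We claim that $W=e$ suffices. The first transition follows from $0\le\beta_0V\le1$ on $B_{t_0}$. For $t<t'\le t_1$, contraction about $r_0$ by the factor $(t/t')^2$ maps $\{f\le t'^2\}$ into $\{f\le t^2\}$ and does not increase $U$. Successive normalizing constants in the first phase therefore differ by a factor of at most $(t'/t)^{2n}\le e$.

Outside $B_{t_1}$ we have $V\ge e^{-k}t_1^2$, by \eqref{eq:mode} and the monotonicity of $U$ along rays from $r_0$. By (F3), the density proportional to $e^{-\beta_0V}$ gives $B_{t_1}$ mass at least $1/2$. This joins the phases. In the second phase, convexity gives $\int e^{-\beta'U}\le(\beta/\beta')^n\int e^{-\beta U}$ for $\beta'<\beta$, which proves the claim.

\emph{Admissibility.} For $j\ge1$, the potential of $\nu_j$, normalized to have minimum zero, is at least $U$. By (F3) and \eqref{eq:growth}, $\E_{\nu_j}|r-r_0|\le2R_1(n+1)$. The $L^1$ and $L^2$ norms of $|r-r_0|$ under a log-concave law are comparable, so the mean $m_j$ and covariance $\Gamma_j$ of $\nu_j$ have norms at most $\poly$. Also $\nu_j\ge e^{-L}T_\sharp\pi_0$, and the right side is at least $e^{-\poly}$ on a ball of radius $e^{-\poly}$. Thus $\Gamma_j\succeq e^{-\poly}I$.

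The map $T_j=\Gamma_j^{-1/2}(T-m_j)$ lies in the span of the dictionary and makes $\pi_j$ isotropic. Its inverse is $r\mapsto S(m_j+\Gamma_j^{1/2}r)$. The preceding bounds show that $\pi_j$ is $(\poly,1)$-admissible. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{The obstruction for convex families}\label{app:axis}

\begin{proof}[Proof of Theorem~\ref{thm:axis}]
Constants here may depend on $\mathcal T,x,e$. The set $\cK(y)=\{t\nabla T(y):t>0,\ T\in\mathcal T\}$ is a convex cone of invertible matrices. For each rational matrix $H$, the function $y\mapsto\operatorname{dist}(H,\cK(y))$ is upper semicontinuous. By Baire's theorem, these functions have a dense $G_\delta$ set of common continuity points. Fix such a point $x$, and let $\cK$ be the closure of $\cK(x)$. Any limit of matrices $H_i\in\cK(y_i)$ with $y_i\to x$ belongs to $\cK$.

Put $q_e(u)=u\cdot e-|u^\perp|^2$. Call $e$ \emph{exceptional} if some nonzero polynomial map $F:\R^n\to\R^n$ vanishes on $\{q_e=0\}$ and has $\nabla F(u)\in\cK$ for all $u$.

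\emph{Step 1: all exceptional vectors are parallel.}
Choose $H_0$ in the relative interior of $\cK(x)$, so that $H_0+\cK\subset\cK(x)$. Multiplying $F$ and $\cK$ by $H_0^{-1}$, we may assume in this step that $I+H$ is invertible for every $H\in\cK$.

Let $e$ be exceptional, and let $Z$ be the span of the values of $F$. Suppose that some $w\in Z$ is not parallel to $e$. As $H$ ranges over the convex cone generated by the matrices $\nabla F(u)$, the vectors $(I+H)w$ form a convex subset of $Z$ that omits zero. Separation and rescaling of $H$ give a nonzero $v\in Z$ with $v\cdot\nabla F(u)w\ge0$ for all $u$. So $v\cdot F$ is nondecreasing along lines in direction $w$. Every such line through a point of $\{q_e>0\}$ meets $\{q_e=0\}$ on both sides of that point. Hence $v\cdot F$ vanishes on $\{q_e>0\}$, and thus identically. This contradicts $0\ne v\in Z$.

Therefore $F=q_e^{\,l}f\,e$ for some $l\ge1$ and a scalar polynomial $f$ that does not vanish identically on $\{q_e=0\}$. Take $u$ with $q_e(u)=0$ and $f(u)\ne0$. Dividing $\nabla F(u+te)$ by $l\,t^{l-1}|f(u)|$ and letting $t\downarrow0$ shows that one of $\pm e(e-2u^\perp)^\top$ lies in $\cK$. The minus sign would give $(I+H)e=0$, so the sign is positive. The possible values of $u^\perp$ are dense in $e^\perp$. Taking limits and rescaling, we obtain $ea^\top\in\cK$ for every $a\perp e$.

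If $e'$ is exceptional and not parallel to $e$, choose $a\perp e$ and $a'\perp e'$ with $a\cdot e'=a'\cdot e=-1$. Then $H=ea^\top+e'a'^\top\in\cK$ and $(I+H)(e+e')=0$, a contradiction.

\emph{Step 2: a derivative bound.}
Let $e$ be nonexceptional, and put $s_T^2=\E_\pi|T-\E_\pi T|^2$. We claim that, for all sufficiently small $\eta,\tau$ and all $T\in\mathcal T$,
\begin{equation}\label{eq:deriv}
\eta\sup_{|\theta-x|\le3\eta}\|\nabla T(\theta)\|\le Cs_T.
\end{equation}
By analyticity and finite dimensionality, there is an order $j$ such that the derivatives of orders $1,\dots,j$ at $x$ determine each element of the span of $\mathcal T$ up to a constant. Consider the map $u\mapsto T(x+\eta u)-\E_\pi T$ and its Taylor polynomial of degree $j$. By equivalence of norms, their difference in $C^1$ on any fixed ball is $O(\eta)$ times the norm of that polynomial.

If \eqref{eq:deriv} fails, choose $T_i$ and $\eta_i,\tau_i\to0$ for which the ratio of its left side to $s_{T_i}$ diverges. Multiply the rescaled maps by positive numbers $c_i$ so that their Taylor polynomials have norm one. A subsequence converges in $C^1$ on compact sets to a nonzero polynomial map $F$. By the choice of $x$, $\nabla F(u)\in\cK$ for all $u$. Moreover $c_is_{T_i}\to0$, so $F$ vanishes on an open piece of $\{q_e=0\}$, and hence on all of it. This makes $e$ exceptional, a contradiction.

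\emph{Step 3: the two bounds.}
The entropy of $\pi$ is $n\log\eta+\log\tau+O(1)$. By \eqref{eq:deriv},
\[
D_{\mathrm{KL}}(\pi\|\tilde\pi)\ge\log(1/\tau)+\tfrac12s_T^2-n\log s_T-C\ge\log(1/\tau)-C'.
\]
Equation \eqref{eq:deriv} also shows that the support of $T_\sharp\pi$ has volume at most $Cs_T^n\tau$. A radial nonincreasing density is at most $C|h|^{-n}$ at $h$. For any $t>0$, the mean squared accepted increment is therefore at most $t^2+Cs_T^n\tau\,t^{2-n}$. Take $t=s_T\tau^{1/n}$ and use the reference coordinates, whose variances sum to $s_T^2$, as test functions. The spectral gap is at most $C\tau^{2/n}$.
\end{proof}

\end{document}
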